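# Close Calls: Efficient Preference Completion Needs Exponentially Many Comparisons in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of collaborative ranking: $d$ users compare pairs of items according to a rank-$r$ score matrix, and we must predict the comparisons they have not made. With unlimited computation, $O(r)$ comparisons per user are enough. Park et al. (2015) nearly attain this with a convex program, provided that the scores are bounded and no user-item pair is sampled too often. We show that efficient algorithms cannot do without the bound on the scores.

*(a)* If sparse learning parity with noise (noisy 3-XOR) is hard, then every polynomial-time algorithm needs $\Omega(2^{r/2})$ comparisons per user to beat a coin toss, for all ranks up to a constant multiple of $\log d$. This holds for noiseless comparisons, asymptotically uniform user-item marginals, and arbitrary predictors.

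*(b)* Already at rank two, with scores bounded by $B\le d^{1/9}$, low-degree polynomials need $\Omega(B^2)$ comparisons per user to tell the data from pure noise. This matches the convex program up to logarithmic factors.

## 1 Introduction

A recommender system records which of two items a user prefers. It has far too few records per user to learn each ranking separately. *Preference completion*, as formulated by Park, Neeman, Zhang, Sanghavi and Dhillon [23], ties the users together through a score matrix of rank $r$. With on the order of $d$ users and items, their nuclear norm program generalizes from $O(rB^2\log^2 d)$ comparisons per user, where $B$ bounds the scores. The comparisons may be sampled in any *balanced* way, meaning that no user-item pair is over-represented. If $B$ is a constant, comparisons are therefore about as useful as numerical ratings.

However, $B$ need not be small. It is the ratio between the range of the scores and the smallest difference that a user reliably detects. It is large whenever users are shown close calls, that is, two items of nearly equal value to them, and still answer consistently. Exhaustive search needs only $O(r)$ comparisons per user whatever $B$ is. So is the dependence on $B$ a defect of the relaxation, which a better algorithm (perhaps the non-convex AltSVM of [23]) could avoid? We show that it belongs to the problem itself.

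**Our contributions:** We prove two lower bounds under the balance assumption of [23].

**(a)** *An exponential gap for all efficient algorithms:* under a standard average-case assumption, polynomial-time algorithms need $\Omega(2^{r/2})$ comparisons per user. For a rank of order $\log d$ they need $d^{\Omega(1)}$ per user, although $O(\log d)$ suffice statistically. On the same instances they cannot even find rankings correlated with the true ones. There is no label noise, so the problem would be a linear program if either factor of the score matrix were known.

**(b)** *Optimality of the convex program among low-degree tests:* for a rank-two model with users and items on a circle, we prove unconditionally that the factor $B^2$ is necessary for tests of low degree.

The main difficulty in (a) is that hardness from noisy parities naturally produces noisy labels, whereas we need every label to agree with one low-rank matrix. We encrypt a binary counter digit by digit, so that each extra dimension halves the fraction of inconsistent labels. We then absorb the remaining inconsistencies, and the parity noise, into a correction of rank two.

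### 1.1 Related Work

**Many rankings from pairwise comparisons.** The closest work is [23]. Lu and Negahban [20] and Negahban et al. [21] also analyze nuclear norm estimators for bounded scores. The lower bounds in these papers are information-theoretic. The model has recently been applied to ranking language models [18], and Katz-Samuels and Scott [12] study a nonparametric variant. Pukdee et al. [24] relate statistical accuracy to the margins of the compared pairs. In our instances small margins cost nothing statistically, and their entire cost is computational.

**Numerical ratings.** Given uniformly sampled numerical entries, Kelner et al. [13] efficiently complete 99% of the rows and columns of an arbitrary rank-$r$ matrix from roughly $r$ entries per row. They need no bound on the entries. Our result rules out an analogue for balanced comparisons.

**Hardness of ranking.** Deciding whether given orderings have a rank-two representation is NP-hard [19]. This does not constrain a learner that only has to predict. Carpentier and Verzelen [5] give low-degree evidence for computational gaps in noisy, permutation-based ranking models.

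**Data versus computation.** Daniely, Linial and Shalev-Shwartz [6] derive a sample-size gap for agnostic learning of halfspaces over 3-sparse vectors from Feige's hypothesis [8]. We borrow their use of a learner as a distinguisher. Their problem is easy without noise. Noiseless gaps were obtained earlier for classes built from one-way functions [7, 25]. Barak and Moitra [4] connect 3-XOR to noisy tensor completion.

**Techniques.** That pairwise independence hides planted structure is a familiar principle [9, 15]. The upward flow of carries, which drives our hybrid argument, is the defining property of the T-functions of Klimov and Shamir [14]. Low-rank corrections for sparse parity errors appear, for another purpose, in Jain, Lin and Sahai [10]. Part (b) uses the low-degree method [17] in its Poisson form [16].

## 2 Empirical Risk Minimization

There are $d_1$ users and $d_2$ items. An *instance* consists of a score matrix $X\in\mathbb R^{d_1\times d_2}$ and a distribution $p$ on triples $(i,j,k)$, symmetric in $j$ and $k$. It is *$\kappa$-balanced* if
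$$\sum_k p(i,j,k)\le \frac{\kappa}{d_1d_2}\qquad\text{for all } i,j .$$
This is Assumption 3.1 of [23]. It restricts only the user-item marginals, so even $\kappa=1$ does not force $p$ to be uniform.

Each sampled triple comes with a label $Y\in\{\pm1\}$. In the *noiseless* model, $p$ gives no mass to ties and $Y=\operatorname{sign}(X_{ij}-X_{ik})$. In the *Bradley-Terry-Luce* (BTL) model, $\Pr(Y=1)=1/(1+e^{X_{ik}-X_{ij}})$.

A learner knows neither $X$ nor $p$. It receives $m$ independent labeled triples and outputs any table $h:[d_1]\times[d_2]^2\to\{\pm1\}$. We write $\operatorname{err}(h)$ for the probability that $h$ mispredicts a fresh labeled triple.

The following is the standard counting bound for low-rank classes, as in [26].

**Proposition 2.1.** *Let $X$ have rank at most $r$, and let $m\ge Cr(d_1+d_2)/\epsilon^2$ for a universal constant $C$. In either model and for every $p$, minimizing the number of training mistakes over matrices of rank at most $r$ gives expected error within $\epsilon$ of the best possible.*

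*Proof.* Each score difference is a quadratic in the $n=r(d_1+d_2)$ entries of the two factors. By Warren's theorem, $M\ge n$ such quadratics have at most $(C'M/n)^n$ sign patterns. The class therefore has VC dimension $O(n)$, and it contains the best predictor. ∎

The efficient substitute in [23] is the convex program
$$\text{minimize}\ \sum \mathcal L\big(Y(X_{ij}-X_{ik})\big)\quad\text{subject to}\quad \|X\|_*\le\sqrt{\lambda d_1d_2},\tag{1}$$
where the sum is over the sample and $\mathcal L$ is 1-Lipschitz. Its excess risk is $O\big(\kappa\sqrt{\lambda(d_1+d_2)/m}\,\log(d_1+d_2)\big)$. A rank-$r$ matrix with entries in $[-B,B]$ is feasible when $\lambda=rB^2$.

Two conventions in [23] differ from ours. First, their risk is written as a uniform average over triples, while their proof controls the average under $p$. We treat both averages below. Second, they include each triple in the sample independently. Drawing a Poisson number of triples and deleting repeats produces that model, so our lower bounds transfer with $m$ halved.

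## 3 Computational Lower Bounds

### 3.1 Predicting comparisons

Take three disjoint groups of $N$ Boolean variables. A random *equation* consists of one uniformly chosen variable from each group, together with a bit. In the *planted* case, a uniformly random assignment is drawn once, and each bit is the XOR of its three variables, flipped independently with probability $\eta$. In the *null* case, the bits are independent and uniform.

**Assumption 3.1 (sparse LPN).** *There is an $\alpha\in(0,1/2)$ with the following property. For every $C$ and all large $N$, no circuit of size $N^C$ distinguishes $N^{1+\alpha}$ planted equations with $\eta=N^{-\alpha}$ from null equations with advantage greater than $1/2$.*

Assumptions of this kind go back to Feige [8] and Alekhnovich [1]. Applebaum, Barak and Wigderson [3] base public-key encryption on the search version with about $N^{1.4}$ equations and noise $N^{-0.2}$. Sum-of-squares lower bounds extend to nearly $N^{3/2}$ equations [15]. We only need some $\alpha>0$. The form with three groups follows from the usual one, because a constant fraction of random triples of variables meet all three groups.

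From now on there are $d$ users and $2d$ items, and $d$ is a power of two.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. For every $\gamma\in(0,1/2)$ there is an $r_0$ such that the following is true. Fix $\kappa>1$ and a randomized polynomial-time learner. Let $d$ be sufficiently large, and let*
$$r_0\le r\le\frac{\alpha}{6}\log_2 d,\qquad m=\Big\lfloor \frac{\sqrt\gamma}{40}\,2^{r/2}\,d\Big\rfloor.\tag{2}$$
*Then there is a $\kappa$-balanced noiseless instance of rank at most $r$ on which the learner, given $m$ comparisons, has*
$$\mathbb E\operatorname{err}(h)>\tfrac12-\gamma .$$
*The same holds in the BTL model, for an instance whose scores are bounded by $2^{r+1}\log d$ and whose best predictor has error at most $d^{-4}$.*

On these instances, Proposition 2.1 gives 1% error with $O(r)$ comparisons per user. The program (1) achieves it with $4^r\operatorname{polylog}(d)$ per user. Thus, for this class, exponential dependence on the rank is both necessary and sufficient in polynomial time. The lower bound applies in particular to AltSVM, with any factor width and any initialization, as long as the whole procedure runs in polynomial time.

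#### 3.1.1 Ordinal embedding

In ordinal embedding [11], the data say whether a point $i$ is closer to $j$ or to $k$. Write $X_{ij}=\langle a_i,b_j\rangle$ with vectors in $\mathbb R^r$. Append a coordinate that is zero for users and makes all item vectors equally long. Then $X_{ij}>X_{ik}$ exactly when $\|a_i-b_j\|<\|a_i-b_k\|$, which gives the following.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, there are $3d$ points in $\mathbb R^{r+1}$ and a distribution on triples for which the learner, given $m$ noiseless distance comparisons, has expected error greater than $1/2-\gamma$.*

### 3.2 Recovering whole rankings

One might hope to give up on the close calls and still order the items roughly correctly. To measure this, let
$$\operatorname{cor}(h)=\frac1{d_1d_2^2}\sum_{i,j,k}h(i,j,k)\operatorname{sign}(X_{ij}-X_{ik}).$$
When $h$ comes from rankings, this is Kendall's correlation averaged over users.

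**Theorem 3.3.** *Fix $\gamma\in(0,1/2)$, and let $r$ and $m$ satisfy (2) with $r_0=r_0(\gamma)$ sufficiently large. Draw the random instance of Section 4, and then $m$ comparisons from it.*

*(i) An exhaustive search outputs at most $2^r$ score matrices such that, with probability $1-o(1)$, the rankings given by one of them have $\operatorname{cor}\ge1-\gamma$.*

*(ii) Suppose Assumption 3.1 holds, and fix a polynomial-time algorithm that outputs a list of tables. For large $d$, the list contains a table with $\operatorname{cor}\ge\gamma$ with probability less than $\gamma$.*

The list in (i) can be reduced to one nearly best candidate using $O(r/\gamma^2)$ uniformly sampled comparisons *in total*. These extra comparisons do not help in (ii), since an algorithm could try all possible answers to them.

### 3.3 Rank two

Let $B\ge3$ be odd. Let $I$ be the set of users, and split the items into sets $J$ and $K$ of size $d$. Draw $x_i,y_j,z_k$ independently and uniformly from $\mathbb Z_B$, and set
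$$X_{ij}=B\cos\frac{2\pi(x_i-y_j)}B\quad(j\in J),\qquad X_{ik}=B\cos\frac{2\pi(x_i-z_k)}B\quad(k\in K).$$
This matrix has rank at most two. Call $(i,j,k)\in I\times J\times K$ a *close call* if $y_j+z_k-2x_i\equiv\pm1\pmod B$. The two items are then nearly mirror images about the user's favorite direction.

Under $\mathbb P_1$, each close call is observed an independent $\operatorname{Poisson}(mB/(2d^3))$ number of times, with BTL labels. Under $\mathbb P_0$, each triple in $I\times J\times K$ is observed an independent $\operatorname{Poisson}(m/d^3)$ number of times, with fair coins as labels. Both have $m$ observations on average. The data are the counts of the labeled triples.

**Theorem 3.4.** *There are universal constants $c,C>0$ such that, if $m\le cB^2d$, every polynomial $F$ in the counts of degree at most $d/B^8$ satisfies*
$$|\mathbb E_1F-\mathbb E_0F|\le C\,\frac{m}{B^2d}\,\sqrt{\operatorname{Var}_0F}.$$

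Suppose $B\le d^{1/9}$. With high probability each residue occurs $(1+o(1))d/B$ times in each group. Sampling close calls, with the two items in random order, is then $(1+o(1))$-balanced. A constant fraction of close calls have a score gap of at least 2. Hence (1), with the logistic loss, beats a coin toss from $O(B^2\log^2d)$ comparisons per user, and so distinguishes $\mathbb P_1$ from $\mathbb P_0$. By Theorem 3.4, polynomials of degree $d^{1/9}$ cannot separate the two from $o(B^2)$ comparisons per user.

## 4 Construction of the Hard Instances

The construction has three steps.

1. We arrange each user's items around a hidden cycle, and compare only neighbors on it.
2. We cut the cycle to obtain an order, changing the labels of the few items at the cut.
3. We add a few decoy comparisons, which play the role of parity noise but agree with the scores.

Throughout, $t=r-3$, $q=2^t$ and $N=d/q$. By (2), $N\ge d^{5/6}$ and $q\le N^{\alpha/5}$. All $o(1)$ terms are for $d\to\infty$ with $\gamma$ fixed, uniformly in $r$.

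### 4.1 A hidden counter

Identify $\{0,\dots,q-1\}$ with $t$-bit strings. We write $w[l]$ for the digit of $w$ of weight $2^l$, and $\oplus$ for bitwise XOR.

Take three groups of $N$ variables. The set of users $I$ consists of the pairs $i=(v_i,w_i)$ with $v_i$ in the first group and $0\le w_i<q$. The item sets $J$ and $K$ are formed in the same way from the second and third groups.

A *key* $s$ gives each variable $v$ an independent uniform $t$-bit string $s_v$. The *type* of a user or item is $\tau(v,w)=s_v\oplus w$. Each type occurs exactly $N$ times in each of $I$, $J$ and $K$. Reading strings as integers, define
$$X^0_{ij}=\tau(j)+\tfrac12\quad(j\in J),\qquad X^0_{ik}=\tau(i)\oplus\tau(k)\quad(k\in K).$$

A *record* is a tuple $(i,j,k,b)\in I\times J\times K\times\{0,1\}$. The learner sees it either as the triple $(i,j,k)$ with label $(-1)^b$, or as $(i,k,j)$ with the opposite label, each with probability $1/2$.

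Let $\mathcal U$ be the uniform distribution on records. Let $\mathcal C_s$ draw $i,j,b$ independently and uniformly, and then draw $k$ uniformly subject to
$$\tau(i)\oplus\tau(k)=(\tau(j)+b)\bmod q.\tag{3}$$
Under $\mathcal C_s$ we have $X^0_{ij}-X^0_{ik}=(-1)^b/2$ unless the counter overflows. Overflow requires $j$ to lie in
$$S=\{j\in J:\tau(j)=q-1\}.$$

### 4.2 Making every label correct

Put $n=\lfloor d/\sqrt q\rfloor$ and $\rho=1/(q\log^3d)$. Independently of the key and of each other, draw uniformly random maps $f:[n]\to I$ and $g:[n]\to J$, and uniform signs $(\xi_i)_{i\in I}$ and $(\zeta_j)_{j\in J}$. Let $A$ and $A'$ be the images of $f$ and $g$. Set
$$E=(I\times S)\cup(A\times A'),\qquad\text{so that}\quad |E|\le 2d^2/q.$$
The score matrix $X$ equals $X^0$ outside $E$, and
$$X_{ij}=X^0_{ij}+q\,\xi_i\zeta_j\qquad\text{for }(i,j)\in E.$$

The distribution $p$ is that of the triple shown to the learner when a record is drawn as follows.

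- With probability $1-\rho$ the record is *regular*. Draw $(i,j)$ uniformly. If $(i,j)\in E$, define $b$ by $(-1)^b=\xi_i\zeta_j$, and otherwise draw $b$ uniformly. Then draw $k$ uniformly subject to (3).
- With probability $\rho$ the record is a *decoy*. Draw two independent uniform *tokens* $u,u'\in[n]$ and set $(i,j)=(f(u),g(u'))$. Define $b$ by $(-1)^b=\xi_i\zeta_j$, and draw $k\in K$ uniformly.

Given the instance, the law of one record is within total variation distance $2/q+\rho$ of $\mathcal C_s$. The next lemma is proved in Appendix B.

**Lemma 4.1.** *The matrix $X$ has rank at most $r$ and entries in $[-2q,2q]$. Every record that can be drawn satisfies $(-1)^b(X_{ij}-X_{ik})\ge1/2$. With probability $1-o(1)$, the instance is $(1+o(1))$-balanced.*

## 5 Conclusion

Low rank and balanced sampling make preference completion statistically easy. Under sparse LPN they do not make it computationally easy: efficient algorithms must also pay for the ratio between the range of the scores and the gaps being compared.

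Our sampling distributions depend on the scores, as they do when a system presents items of similar appeal. The lower bounds say nothing about uniformly sampled triples. At rank two our result covers only low-degree tests, and we do not know how to derive it for all efficient algorithms from a standard assumption.

## A Proof of Theorem 3.1

### A.1 A sketch of the proof

Put $\theta=\rho/\log d$, and consider the contaminated distribution
$$\mathcal Q_s=(1-\theta)\,\mathcal C_s+\theta\,\mathcal U .$$

1. We show that samples from $\mathcal Q_s$ look uniform to efficient algorithms.
2. From such samples we build a list of data sets, one of which is distributed almost like a sample from the instance of Section 4.
3. We run the learner on each data set. If it predicted well, it would distinguish $\mathcal Q_s$ from $\mathcal U$.

Our circuits may be randomized, since their random bits can be fixed afterwards. We ignore the exponentially small errors from rounding probabilities.

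### A.2 The counter is pseudorandom

**Lemma A.1.** *Suppose Assumption 3.1 holds, and fix $C,\epsilon>0$. For large $d$ and $M\le Cq^3d$, no circuit of size $d^C$ distinguishes with advantage $\epsilon$ between $M$ samples from $\mathcal Q_s$, for one uniformly random key $s$, and $M$ samples from $\mathcal U$.*

*Proof.* Suppose such a circuit exists. Put $\eta=\theta/(2q)$. For large $d$ we have $\eta\ge N^{-\alpha}$ and $\eta t\le1/4$.

For a distribution $\nu$ on $t$-bit strings, let $\mathcal P_{s,\nu}$ draw $i,j,b,v_k$ uniformly, draw $e\sim\nu$, and set
$$w_k=s_{v_k}\oplus\tau(i)\oplus\big((\tau(j)+b)\bmod q\big)\oplus e.$$
The point mass $\nu=\delta_0$ gives $\mathcal C_s$, and the uniform distribution $\nu=\mathrm{Unif}$ gives $\mathcal U$.

*Changing the noise.* Let $\nu_0=\operatorname{Ber}(\eta)^{\otimes t}$. Let $\omega$ be the signed measure on $\{0,1\}$ with
$$\omega(0)=\frac{1-\eta}{1-2\eta},\qquad\omega(1)=\frac{-\eta}{1-2\eta}.$$
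Its XOR convolution with $\operatorname{Ber}(\eta)$ is $\delta_0$. Every negative atom of $\omega^{\otimes t}$ has magnitude at most $\eta/(1-2\eta)^t\le2\eta=\theta/q$. Hence
$$\nu_1=(1-\theta)\,\omega^{\otimes t}+\theta\,\mathrm{Unif}$$
is a probability distribution, and $\nu_0*\nu_1=(1-\theta)\delta_0+\theta\,\mathrm{Unif}$.

XORing an independent draw from $\nu_1$ into $w_k$ therefore turns $\mathcal P_{s,\nu_0}$ into $\mathcal Q_s$, and it preserves $\mathcal U$. So we can distinguish $M$ samples of $\mathcal P_{s,\nu_0}$ from uniform ones with advantage $\epsilon$.

*One digit at a time.* By the carry rule for binary addition, a record from $\mathcal P_{s,\nu_0}$ satisfies
$$w_k[l]=\Big(s_{v_i}[l]\oplus s_{v_j}[l]\oplus s_{v_k}[l]\oplus e[l]\Big)\oplus w_i[l]\oplus w_j[l]\oplus b\prod_{l'<l}\tau(j)[l'].\tag{4}$$
Let $H_l$ be the law of $M$ such records after the digits $l,\dots,t-1$ of every $w_k$ are replaced by fresh uniform bits. Then $H_0$ is uniform and $H_t$ is the original law. So for some $l$ we distinguish $H_l$ from $H_{l+1}$ with advantage at least $\epsilon/t$.

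Now suppose we are given $M$ equations, either null or planted with noise $\eta$. Choose the digits of the key below $l$ at random. Turn each equation into a record as follows.

- Use its variables as $v_i,v_j,v_k$, and draw $w_i,w_j,b$ uniformly.
- Generate the digits of $w_k$ below $l$ from (4), with fresh noise.
- Generate digit $l$ from (4), with the equation's bit in place of the large parentheses.
- Draw the higher digits uniformly.

This is possible because the carry in (4) involves only key digits below $l$. Planted equations produce $H_{l+1}$ and null equations produce $H_l$. We thus distinguish them with advantage at least $\epsilon/t$.

*Amplification.* Start from the equations in Assumption 3.1, and raise their noise to $\eta$ by independent flips. Form $O(t^2/\epsilon^2)$ disjoint batches of $M$ equations. This uses $O(t^2q^4N)\le N^{1+\alpha}$ equations.

For each batch, draw a fresh uniform assignment and XOR its parities into the bits. The batches are now independent, and they are all planted or all null. Run the distinguisher on each, and compare the fraction accepted with the midpoint of its two acceptance probabilities. By Hoeffding's inequality this has advantage greater than $1/2$, contradicting Assumption 3.1. ∎

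### A.3 Simulating noiseless comparisons

Let $\Omega$ be a sequence of $m$ independent records from the random instance of Section 4.

**Lemma A.2.** *A polynomial-time procedure, given $m$ samples from $\mathcal Q_s$ but not $s$, outputs data sets $\Omega_0,\dots,\Omega_T$ with $T\le m$ and the following property. For a random index $Z$, which the procedure need not know, the law of $(s,\Omega_Z)$ is within total variation distance $\gamma/20+o(1)$ of the law of $(s,\Omega)$.*

*Proof.* Define $\Omega^{\rm free}$ in the same way as $\Omega$, except that every bit $b$ is drawn independently and uniformly. We first compare $\Omega$ with $\Omega^{\rm free}$, and then simulate $\Omega^{\rm free}$.

*The corrected pairs form a forest.* Reveal $s$, $f$, $g$, which records are decoys, and the pair $(i,j)$ of every record. These have the same law in both experiments, and they are independent of $\xi$ and $\zeta$. Let $G$ be the bipartite multigraph with one edge for each record whose pair lies in $E$.

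If $G$ is a forest (so in particular has no parallel edges), then the signs $\xi_i\zeta_j$ on its edges are independent and uniform. In that case the two experiments have the same conditional law. It suffices to bound the probability of a cycle.

With probability $1-o(1)$, no point has more than $\log d$ preimages under $f$ or $g$. Indeed $n\le d$, so the probability that some point has at least $L$ preimages is at most $2d/L!$. Fix such $f$ and $g$, and fix $s$. The decoys then give each pair $(i,j)$ probability at most
$$\frac{\rho\log^2d}{n^2}\le\frac4{d^2\log d}.\tag{5}$$
So the pairs of the $m$ records are independent, and each takes any given value with probability at most $2/d^2$.

A cycle of length $2\ell$, with $\ell\ge1$, consists of a closed walk in $E$ together with $2\ell$ distinct records carrying its edges. Viewing $E$ as a 0/1 matrix, the number of such walks starting in $I$ is
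$$\operatorname{tr}\big((EE^\top)^\ell\big)\le\big(\operatorname{tr}EE^\top\big)^\ell=|E|^\ell.$$
By (2), $m^2\le\gamma qd^2/200$. The probability of a cycle is therefore at most
$$\sum_{\ell\ge1}|E|^\ell\Big(\frac{2m}{d^2}\Big)^{2\ell}\le\sum_{\ell\ge1}\Big(\frac{8m^2}{qd^2}\Big)^\ell\le\sum_{\ell\ge1}\Big(\frac\gamma{25}\Big)^\ell\le\frac\gamma{20}.$$

*The contamination passes for decoys.* Call a decoy *isolated* if no other decoy has the same first token or the same second token. Let $R$ be the number of regular records and $T$ the number of isolated decoys.

In $\Omega^{\rm free}$, condition on $s$, on which records are decoys, and on their tokens, but not on $f$ and $g$. The regular records are then $R$ independent draws from $\mathcal C_s$. The isolated decoys are $T$ independent draws from $\mathcal U$, because $f$ and $g$ take independent uniform values at distinct tokens. The other decoys are independent of these two groups, and their law does not involve $s$. This suggests the following procedure.

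1. Decide which of the $m$ records are decoys, and draw their tokens. This determines $R$ and $T$.
2. Generate the non-isolated decoys, drawing $f$ and $g$ at their tokens and drawing $k,b$ uniformly.
3. For $z=0,\dots,T$, let $\Omega_z$ consist of those decoys, the first $R+z$ input samples, and $T-z$ fresh draws from $\mathcal U$, in uniformly random order.

For the analysis, extend the input to an infinite sequence. Mark each sample according to whether it came from $\mathcal C_s$ or from $\mathcal U$. Let $Z'$ count the samples from $\mathcal U$ that precede the $R$th sample from $\mathcal C_s$, and put $Z=\min(Z',T)$.

Condition also on the marks. If $Z'\le T$, then $\Omega_Z$ consists of $R$ independent draws from $\mathcal C_s$, $T$ independent draws from $\mathcal U$, and the non-isolated decoys. This is the conditional law of $\Omega^{\rm free}$ after shuffling. Since $\Omega^{\rm free}$ is exchangeable given $s$, the laws of $(s,\Omega_Z)$ and $(s,\Omega^{\rm free})$ differ by at most $\Pr(Z'>T)$.

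The number of decoys is binomial with mean $\rho m\to\infty$. The expected number of non-isolated decoys is at most $2(\rho m)^2/n$, which is $o(\rho m)$ because $\rho m/n=O(\log^{-3}d)$. So $T\ge\rho m/2$ with probability $1-o(1)$. On the other hand, $\mathbb EZ'\le\theta m/(1-\theta)=o(\rho m)$. Markov's inequality gives $\Pr(Z'>T)=o(1)$. ∎

### A.4 Completing the proof

Choose $r_0$ so that $q\ge20/\gamma$. Suppose the learner has expected error at most $1/2-\gamma$ on every $\kappa$-balanced noiseless instance of rank at most $r$. By Lemma 4.1, its expected error on our random instance is at most $1/2-\gamma+o(1)$.

Let $\operatorname{err}_s(h)$ be the error of $h$ on a record from $\mathcal Q_s$. It differs from $\operatorname{err}(h)$ by at most $2/q+\rho+\theta$, and it depends only on $s$ and $h$. Let $h_z$ be the learner's output on $\Omega_z$. By Lemma A.2,
$$\mathbb E\operatorname{err}_s(h_Z)\le\frac12-\gamma+\frac2q+\frac\gamma{20}+o(1)\le\frac12-\frac{3\gamma}4 .$$
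By Markov's inequality, $\operatorname{err}_s(h_Z)\le1/2-\gamma/2$ with probability at least $\gamma/2$.

Given $2m$ records, compute $h_0,\dots,h_T$ from the first half. Accept if some $h_z$ has error at most $1/2-\gamma/4$ on the second half. Under $\mathcal Q_s$, Hoeffding's inequality shows that we accept with probability at least $\gamma/2-o(1)$. Under $\mathcal U$, the held-out labels are fair coins independent of the predictions, so we accept with probability at most $(m+1)e^{-\gamma^2m/8}=o(1)$. This contradicts Lemma A.1.

For the BTL model, multiply $X$ by $8\log d$. The scores are then bounded by $16q\log d=2^{r+1}\log d$, and every sampled gap is at least $4\log d$. Each BTL label differs from the noiseless one with probability at most $d^{-4}$. Since $m\le d^2$, all the estimates above change by $o(1)$. ∎

## B Proof of Lemma 4.1

For fixed $k$, the score
$$\tau(i)\oplus\tau(k)=\sum_{l<t}2^l\Big(\tau(k)[l]+\big(1-2\tau(k)[l]\big)\,\tau(i)[l]\Big)$$
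is an affine function of the digits of $\tau(i)$. Also, $1_E(i,j)=1_S(j)+1_A(i)\,1_{A'\setminus S}(j)$. So every column of $X$ lies in the span of the $t+3=r$ vectors
$$1,\quad\tau(i)[0],\ \dots,\ \tau(i)[t-1],\quad\xi_i,\quad\xi_i1_A(i).$$
The bound on the entries is immediate.

A record with $(i,j)\notin E$ is regular and does not overflow, so its gap is $(-1)^b/2$. If $(i,j)\in E$, then $X_{ij}\ge q+1/2$ when $b=0$, and $X_{ij}\le-1/2$ when $b=1$. Since $0\le X_{ik}\le q-1$, the claim about the gap holds in this case too.

It remains to check balance. The two items are shown in random order and $d_1d_2=2d^2$. So it suffices to show that a record contains any given user-item pair with probability at most $(1+o(1))/d^2$. Assume, as we may, that no point has more than $\log d$ preimages under $f$ or $g$. Pairs in $I\times J$ are then covered by (5).

For a pair in $I\times K$, the decoys contribute at most $\rho\log d/(nd)=o(d^{-2})$. For the regular records, put
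$$\Sigma_{i,w}=\sum_{j:\ \tau(j)=w,\ (i,j)\in E}\zeta_j .$$
Each sum has at most $N$ terms. By Hoeffding's inequality and a union bound, all of them have magnitude at most $N^{2/3}$ with probability $1-o(1)$. Given $i$, the right side of (3) then equals $w$ with probability
$$\frac1d\Big(N+\frac{\xi_i}2\big(\Sigma_{i,w}-\Sigma_{i,w-1}\big)\Big)=(1+o(1))\frac Nd,$$
where $w-1$ is taken modulo $q$. The item $k$ is uniform among the $N$ items of the required type, so each $k$ has conditional probability $(1+o(1))/d$. ∎

## C Proof of Theorem 3.3

### C.1 Exhaustive search

The records can be read off from the labeled triples. Choose a key $\hat s$, with types $\hat\tau$, that satisfies (3) on as many records as possible.

Fix a small $\epsilon>0$. There are $q^{3N}$ keys, and $m\ge\sqrt\gamma\,q^{3/2}N/20$. Take $r_0$ large in terms of $\epsilon$ and $\gamma$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the fraction of records satisfied by each key is within $\epsilon$ of its mean.

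The true key satisfies every regular record. So $\hat s$ satisfies a record from $\mathcal C_s$ with probability at least $1-2\epsilon-2\rho-2/q\ge1-3\epsilon$. Write $\Delta_v=\hat s_v\oplus s_v$. Conditioning on $b=0$ gives
$$\Pr\big(\Delta_{v_i}\oplus\Delta_{v_j}\oplus\Delta_{v_k}=0\big)\ge1-6\epsilon .$$
The three summands are independent. Conditioning on any two shows that the third takes some single value with probability at least $1-6\epsilon$. If $24\epsilon<1$, these three values have XOR zero.

For each of the $q$ strings $z$, output the matrix
$$\hat X_{ij}=(\hat\tau(j)\oplus z)+\tfrac12,\qquad\hat X_{ik}=\hat\tau(i)\oplus\hat\tau(k)\oplus z .$$
When $z$ is the most likely value of $\Delta_{v_j}$, this matrix agrees with $X$ on all but an $O(\epsilon+1/q)$ fraction of the entries. Ties make up an $O(1/q)$ fraction of all triples. Its rankings therefore have $\operatorname{cor}\ge1-O(\epsilon+1/q)$, which is at least $1-\gamma$ for suitable $\epsilon$ and $r_0$.

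### C.2 Efficient algorithms

Suppose an algorithm succeeds with probability at least $\gamma$, and let $q\ge20/\gamma$. Put $\sigma(i,j,k)=\operatorname{sign}(X^0_{ij}-X^0_{ik})$, which depends only on $s$. It differs from the sign under $X$ on at most a $2/q$ fraction of triples. So $\operatorname{cor}(h)\ge\gamma$ implies that the uniform average of $h\sigma$ is at least $\gamma/2$.

Run the algorithm on all the data sets of Lemma A.2, and merge the lists. With probability at least $\gamma/2$, the merged list contains such an $h$.

*From a table to a character.* The average of $h\sigma$ is at least $\gamma/2$ on one of the four blocks $I\times G\times G'$ with $G,G'\in\{J,K\}$. On that block, $\sigma$ is a function of three independent uniform types, and its mean has magnitude at most $1/q$.

Expand $\sigma$ in the characters of $\mathbb F_2^{3t}$. By Parseval's identity and the Cauchy-Schwarz inequality, the coefficients have absolute sum at most $q^{3/2}$. Hence $h$ has correlation of magnitude at least
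$$\delta=\gamma q^{-3/2}/4$$
with a nontrivial product of three characters of the types. Choose a coordinate whose character $\chi$ is nontrivial, and fix the other two coordinates at their best values. This restricts $h$ to a function $\varphi$ on one of $I,J,K$ with
$$\big|\mathbb E_x\,\varphi(x)\chi(\tau(x))\big|\ge\delta.$$
Since $\chi\circ\tau$ has mean zero, the same holds for $\bar\varphi=\varphi-\mathbb E_x\varphi(x)$. The tables in the list have only polynomially many such restrictions, so we can try them all.

*From a character to a test.* Take $m'=\lceil10^4d/\delta^2\rceil$ fresh records. For a candidate $\varphi$, let $x$ denote the member of a record that lies in the domain of $\varphi$, and let $x',x''$ be the other two. Form the $d\times d$ matrix
$$W=\sum_{\text{records}}1_{\{b=0\}}\,\bar\varphi(x)\,e_{x'}e_{x''}^\top ,$$
where $e_{x'}$ and $e_{x''}$ are standard basis vectors. Let $\|W\|_{\infty\to1}$ be the maximum of $a^\top Wa'$ over sign vectors $a,a'$. By Grothendieck's inequality, semidefinite programming estimates this norm within a factor of two in polynomial time [2].

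Under $\mathcal U$, each $a^\top Wa'$ is a sum of $m'$ independent centered terms in $[-2,2]$. Therefore
$$\Pr\big(\|W\|_{\infty\to1}>5\sqrt{dm'}\big)\le4^de^{-25d/8}\le e^{-d},$$
and we can take a union bound over the candidates.

Under $\mathcal C_s$, a record with $b=0$ has $\chi(\tau(x'))\chi(\tau(x''))=\chi(\tau(x))$, and $x$ is uniform. Take the good candidate, and let $a$ and $a'$ be given by $\chi\circ\tau$, up to sign. Under $\mathcal Q_s$, each term of $a^\top Wa'$ then has mean at least $(1-\theta)\delta/2$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\|W\|_{\infty\to1}\ge\delta m'/4\ge25\sqrt{dm'}.$$

A factor-two estimate separates the two cases. We have distinguished $\mathcal Q_s$ from $\mathcal U$ with advantage $\gamma/2-o(1)$, using $m+m'=O(q^3d)$ records. This contradicts Lemma A.1. ∎

## D Proof of Theorem 3.4

### D.1 Reduction to a moment bound

For $x,y,z\in\mathbb Z_B$, define
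$$\phi=\frac B2\,1_{\{y+z-2x\equiv\pm1\}},\qquad \beta=\tanh\Big(\frac B2\cos\frac{2\pi(x-y)}B-\frac B2\cos\frac{2\pi(x-z)}B\Big).$$
Let $\mu=m/(2d^3)$. Under $\mathbb P_1$, given the positions, the count of $(i,j,k,Y)$ is Poisson with mean $\mu w$, where $w=\phi\,(1+Y\beta)$ is evaluated at $(x_i,y_j,z_k)$. Under $\mathbb P_0$ the mean is $\mu$.

The orthonormal Charlier polynomial of degree $n$ for $\operatorname{Poisson}(\mu)$ has expectation $(\sqrt\mu\,(w-1))^n/\sqrt{n!}$ under $\operatorname{Poisson}(\mu w)$. Expand $F$ in products of these polynomials. The Cauchy-Schwarz inequality and the multinomial theorem give
$$(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0F\cdot\sum_{1\le n\le d/B^8}\frac{m^n}{n!}\,\mathbb E\,\Gamma^n,\tag{6}$$
where
$$\Gamma=\frac1{d^3}\sum_{i,j,k}H_{ijk},\qquad H=(\phi-1)(\phi'-1)+\phi\beta\,\phi'\beta' .$$
Primes denote evaluation at an independent copy of all the positions. Thus $H$ is a function of three independent arguments, namely $(x,x')$, $(y,y')$ and $(z,z')$.

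### D.2 Pairs carry almost no information

Because $B$ is odd, averaging $\phi$ over any one of $x,y,z$ gives 1. To average $\phi\beta$, write $u=x-y$ and $e=y+z-2x\in\{\pm1\}$. Then $\beta=\tanh(\Delta(u,e)/2)$, where
$$\Delta(u,e)=B\cos\frac{2\pi u}B-B\cos\frac{2\pi(u+e)}B .$$

- We have $|\Delta(u,1)+\Delta(u,-1)|\le4\pi^2/B$. Since $\tanh$ is odd and 1-Lipschitz, $|\mathbb E_z\phi\beta|\le\pi^2/B$.
- Exchanging $y$ and $z$ negates $\phi\beta$. Hence $|\mathbb E_y\phi\beta|\le\pi^2/B$ and $\mathbb E_{y,z}\phi\beta=0$.
- Given $y$ and $z$, the two solutions of $2u+e\equiv z-y$ have the form $(u_0,1)$ and $(u_0+1,-1)$. Their gaps are opposite, so $\mathbb E_x\phi\beta=0$.

Call a function *degenerate* if averaging over any one of its arguments gives zero. Let $H^{12}$ and $H^{13}$ be the averages of $H$ over its third and second arguments respectively, and let $H^{123}=H-H^{12}-H^{13}$. By the identities above, all three are degenerate, and
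$$\|H^{12}\|_\infty,\ \|H^{13}\|_\infty\le\pi^4/B^2,\qquad\|H^{123}\|_\infty\le3B^2 .$$

### D.3 Completing the proof

Let $G$ be a degenerate function of $\ell$ arguments. Let $\bar G$ be its average over the $d^\ell$ tuples formed from $\ell$ independent samples of size $d$. For $n\ge2$,
$$\|\bar G\|_{L^n}\le2^\ell\,\|G\|_\infty\,(n/d)^{\ell/2}.$$
To see this, symmetrize each sample in turn with independent random signs, at the cost of a factor 2 each time. Then condition on the samples and apply Bonami's inequality [22]: a polynomial of degree $\ell$ in random signs has $L^n$ norm at most $(n-1)^{\ell/2}$ times its $L^2$ norm.

Apply this bound to the three parts of $H$. For $2\le n\le d/B^8$,
$$\|\Gamma\|_{L^n}\le\frac{8\pi^4n}{B^2d}+24B^2\Big(\frac nd\Big)^{3/2}\le\frac{C_1n}{B^2d},$$
where $C_1=8\pi^4+24$. Finally, $\mathbb E\Gamma=0$ and $n!\ge(n/3)^n$. So the sum in (6) is at most
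$$\sum_{n\ge2}\Big(\frac{3C_1m}{B^2d}\Big)^n\le2\Big(\frac{3C_1m}{B^2d}\Big)^2$$
whenever $m\le B^2d/(6C_1)$. ∎
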